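# Learning Mixtures of Structured Models for Almost All Mixing Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of $K$ structured vectors from unlabeled Gaussian linear measurements. When $K=1$, convex programming exploits any convex structure, with a sample size governed by its squared Gaussian width $w^2$. For mixtures, efficient algorithms were known only for special structures under non-degeneracy conditions, and some instances are believed to be computationally hard.

We prove that hard mixtures are rare, whatever the convex structure. For arbitrary components in a convex set with a projection oracle, and for all but a $\delta$ fraction of the mixing weights, a polynomial-time algorithm reduces the problem to dimension $K$ using $O(K^3w^2/\delta^2)$ samples at fixed accuracy. Together with a recent solver for unstructured mixtures, this yields exact and stable recovery. In particular, $\Delta$-separated $n\times n$ matrices of rank $r$ are recovered from $nr\cdot\mathrm{poly}(K,1/\delta,1/\Delta)$ measurements, with no incoherence, linear independence or condition number assumption. An unconditional oracle lower bound shows that the factor $w^2/\delta^2$ is optimal up to logarithms.

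## 1 Introduction

This paper concerns mixtures of structured linear models. There are $K$ unknown vectors $\beta_1,\dots,\beta_K\in\mathbb R^d$, and we observe independent pairs $(a_i,y_i)$ with
$$y_i=\langle a_i,\beta_{z_i}\rangle+\zeta_i,\qquad a_i\sim\mathcal N(0,I_d),\quad \zeta_i\sim\mathcal N(0,\sigma^2),\quad \mathbb P(z_i=k)=p_k.\tag{1}$$
Here $a_i,\zeta_i,z_i$ are independent and the labels $z_i$ are hidden. The vectors have a known kind of structure, such as low rank or sparsity. We want an efficient algorithm whose sample size reflects this structure instead of the dimension $d$.

For $K=1$, one principle covers all convex structures: the sample size is proportional to a squared Gaussian width [CRPW12, ALMT14, PVY17]. For $K\ge2$, the known results point in two directions.

- *Algorithms for non-degenerate instances.* Chen, Ma, Poor and Chen [CMPC21] recover mixtures of low-rank matrices from a number of samples nearly linear in the side length. They read the joint row and column spaces off the mean $\sum_kp_kM_k$. Their guarantee needs nearly orthogonal singular subspaces and degrades with the condition numbers.
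- *Computational barriers.* For the balanced mixture of $\beta$ and $-\beta$ with $\beta$ sparse, there is strong evidence that efficient algorithms need quadratically more samples than for a single vector [FLWY18, BB20, AV23]. A similar barrier appears for low-rank Gaussian mixtures [LX22].

Which behavior is typical? Perturbing the weights does not by itself rescue the method of [CMPC21]. If $M_k=uv_k^\top$, the mean has rank at most one for every choice of weights, so its singular vectors miss most of the joint row space. For a general convex structure, it is not even clear what should replace the singular vectors.

### 1.1 Main contributions

We show that the Gaussian width principle holds for mixtures, for **every** choice of components and most weights. The main idea is to project one noisy estimate of the mean onto a convex set and to use the *Jacobian* of the projection. This Jacobian has small trace, and for most weights it nearly fixes all $K$ components.

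- *Dimension reduction for every convex structure* (Theorem 1). From $w^2\,\mathrm{poly}(K)$ samples we find a $K$-dimensional subspace that nearly contains the components. No relation among the components is assumed. The same holds for spherical Gaussian mixtures.
- *Exact and stable recovery* (Theorems 2 and 3). Separated components are recovered exactly in the absence of noise. The sample size is linear in the usual complexity measure for a single vector. At any noise level, the joint law is learned without separation.
- *Optimality* (Theorem 4). Up to logarithms, any algorithm that makes few projection queries and fails on at most a $\delta$ fraction of the weights needs $\min\{w^2/\delta^2,d\}$ samples.

Theorems 1 and 4 use only standard tools. Theorems 2 and 3 also call the solver of Cao, Qi and Wang [CQW27] in dimension $K$.

### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_{\rm F}$, $\|\cdot\|_*$ for the Frobenius and nuclear norms. The letter $g$ denotes a standard Gaussian vector, and $C,c$ denote positive universal constants. The Gaussian width of a set is $w(\mathcal C)=\mathbb E\sup_{b\in\mathcal C}\langle g,b\rangle$. The orthogonal projector onto a subspace $T$ is $P_T$. The mean of the mixture and the loss of a subspace are
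$$\mu=\sum_kp_k\beta_k,\qquad \mathcal L(T)=\sum_kp_k\|P_{T^\perp}\beta_k\|^2 .$$

## 2 Algorithm

The algorithm follows the three-stage plan of [CMPC21], with different procedures in each stage. It is given a convex set $\mathcal C$ of width at most $w$ that contains the components. Stage 3 also uses a convex regularizer $\mathcal R$. Every step that uses data draws fresh samples.

### 2.1 Stage 1: subspace estimation via the Jacobian of a projection

**Procedure.** Let $\Pi$ be the Euclidean projection onto $\mathcal B=\mathcal C+\mathcal C-\mathcal C$. For symmetric $\mathcal C$, this set is $3\mathcal C$. For $u>0$ define
$$F_u(x)=\mathbb E\,\Pi(x+ug),\qquad J_u(x)=\nabla F_u(x)=u^{-1}\,\mathbb E\big[\Pi(x+ug)\,g^\top\big].\tag{2}$$

> **Algorithm 1** (parameter $\tau$ with $\tau w\le1/4$)
>
> 1. Take $N_1=\lceil100/\tau^2\rceil$ samples. Put $\nu^2=N_1^{-2}\sum_iy_i^2$ and
> $$x=\frac1{N_1}\sum_iy_ia_i+\sqrt{(\tau^2-\nu^2)_+}\;g .$$
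> 2. Compute $\hat\mu$ and a symmetric $\hat J$ with $\|\hat\mu-\Pi(x)\|^2\le\tau w$ and $\|\hat J-J_\tau(x)\|\le\tau w$, using Monte Carlo in (2).
> 3. Output the span $T$ of $\hat\mu$ and the top $\min\{d,\lceil12w/\tau\rceil\}$ eigenvectors of $\hat J$.

**Rationale.** Increasing $p_k$ moves $\mu$ along a line towards $\beta_k$, say in direction $v$. Along this line, $\langle v,\mu-F_u(\mu)\rangle$ stays small, because projection is a good denoiser. Its derivative is $v^\top(I-J_u(\mu))v$, which is nonnegative by convexity. So the derivative is small at most points of the line. At those points, $v$ lies close to the top eigenspace of $J_u(\mu)$.

### 2.2 Stage 2: initialization via low-dimensional mixed linear regression

The dimension of $T$ is proportional to $w^2$, so second moments can be estimated inside $T$ within our sample budget.

> **Algorithm 2** (parameters $N_2,\sigma_0$)
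>
> 1. From $N_2$ samples, form the following operator on $T$:
> $$\hat H=-\frac1{N_2}\sum_i\cos(y_i)\,P_T(a_ia_i^\top-I)P_T .$$
> Let $W\subseteq T$ be the span of its top $\min\{K,\dim T\}$ eigenvectors.
> 2. Project new covariates onto $W$ and add independent $\mathcal N(0,\sigma_0^2)$ noise to their responses. Run the solver of Appendix A on these pairs to obtain centers $\tilde\beta_k\in W$.

The parts of the components outside $W$ act as noise with unequal variances. The added noise hides these differences from the solver.

### 2.3 Stage 3: local refinement via truncated convex regression

> **Algorithm 3** (center $\tilde\beta$, parameters $t_0,N_3,N_4$)
>
> 1. From $N_3$ samples, let $\Omega=\{i:|y_i-\langle a_i,\tilde\beta\rangle|\le t_0\}$, and compute
> $$\check\beta\in\arg\min_\beta\ \sum_{i\in\Omega}|y_i-\langle a_i,\beta\rangle|+2\sqrt{N_3}\,\mathcal R(\beta).$$
> If $\sigma=0$, output $\check\beta$.
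> 2. Otherwise put $\vartheta=17\sigma$. From $N_4$ samples, compute $r_i=(y_i-\langle a_i,\check\beta\rangle)/\vartheta$ and
> $$\hat q=\frac1{N_4}\sum_i\cos r_i,\qquad \hat m=\frac{\vartheta}{N_4}\sum_i(\sin r_i)\,a_i,\qquad \hat\nu=\frac{\vartheta}{N_4}\Big(\sum_i\sin^2r_i\Big)^{1/2}.$$
> Output the minimizer $\hat\beta$ of $\frac12\|\beta-\check\beta-\hat m/\hat q\|^2+(\hat\nu/\hat q)\mathcal R(\beta)$. If $\hat q\le0$, output $\check\beta$ instead.

The oscillating weights in step 2 make the bias from the other components exponentially small.

### 2.4 The full algorithm

Given a failure probability $\eta$, run Algorithm 1 independently $\lceil\log_2(2/\eta)\rceil$ times and let $T$ be the sum of the resulting subspaces. Then run Algorithm 2, and run Algorithm 3 from each center. The parameters are chosen in Section 5.

## 3 Main results

### 3.1 Models and assumptions

We scale the problem so that $\|\beta_k\|\le1$ for all $k$ and $\sigma\le1$.

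**Assumption 1.** The components lie in a closed convex subset $\mathcal C$ of the unit ball with $w(\mathcal C)\le w$, where $w\ge1$. The algorithm can project onto $\mathcal C$.

For exact recovery we use the standard complexity measure of a single vector [CRPW12, ALMT14, OH16].

**Assumption 2.** There are a closed convex function $\mathcal R:\mathbb R^d\to\mathbb R\cup\{\infty\}$ and a number $s\ge1$ such that $\mathbb E\,\mathrm{dist}^2(g,\partial\mathcal R(\beta_k))\le s$ for every $k$.

Assumption 2 implies Assumption 1 with $w=4\sqrt s$ and with $\mathcal C$ a sublevel set of $\mathcal R$ in the unit ball (Lemma 2). Standard examples are as follows.

| Structure | $\mathcal C$ (within the unit ball) | $w^2$ | $\mathcal R$ | $s$ |
|---|---|---|---|---|
| $n\times n$, rank $\le r$ | $\Vert M\Vert_*\le\sqrt r$ | $4nr$ | $3\sqrt n\,\Vert\cdot\Vert_*$ | $O(nr)$ |
| $m$-sparse | $\Vert\beta\Vert_1\le\sqrt m$ | $2m\log(2d)$ | $\sqrt{2\log(ed/m)}\,\Vert\cdot\Vert_1$ | $O(m\log(ed/m))$ |

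Assumption 1 also covers approximately low-rank and approximately sparse components. It covers the $n\times n$ doubly stochastic matrices, scaled by $n^{-1/2}$, with $w^2=2n\log n$.

We next say what "most" means.

**Definition 1.** Let $0<\rho\le1$. A random instance is *$\rho$-smoothed* if it has one of the following two forms.

- **(W)** The components are arbitrary and fixed. The weights are $p_k=e^{\xi_k}/\sum_le^{\xi_l}$, where the $\xi_k$ are independent with densities at most $1/\rho$.
- **(L)** The weights are arbitrary and fixed, and $0\in\mathcal C$. The components are $\beta_k=t_k\bar\beta_k$, where the $\bar\beta_k\in\mathcal C$ are arbitrary and fixed, and the $t_k\in[0,1]$ are independent with densities at most $1/\rho$.

The instance is drawn once, and all samples come from it. The uniform distribution on the simplex has form (W) with $\rho=1$: take $e^{\xi_k}$ exponential. Form (W) also includes any given weights, each multiplied by an independent $e^{\rho U_k}$ with $U_k$ uniform on $[0,1]$ and then renormalized. Form (L) allows exactly equal weights. Neither form changes the directions of the components.

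The numerical parameters in each theorem are given to the algorithm, but the weights are not. We count real arithmetic operations and oracle calls. In Theorems 2 and 3(a), the convex programs involving $\mathcal R$ count as oracle calls. For the examples in the table, they are semidefinite or second-order cone programs.

### 3.2 Theoretical guarantees

**Dimension reduction.** Our main result has no condition on how the components relate to one another.

**Theorem 1.** *Consider a $\rho$-smoothed instance under Assumption 1, and let $\epsilon,\delta,\eta\in(0,1/2]$. For every instance outside a set of probability at most $\delta$, the following holds. Stage 1 and step 1 of Algorithm 2 use*
$$N\le C\,w^2\left(\frac{K^2}{\rho^2\delta^2\epsilon^4}+\frac{K^3}{\rho\delta\epsilon^6}\right)\log\frac2\eta\tag{3}$$
*samples and $\mathrm{poly}(d,N)$ operations and projections onto $\mathcal C$. With probability at least $1-\eta$, they return a subspace $W$ with $\dim W\le K$ and $\mathcal L(W)\le\epsilon^2$.*

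*The same guarantee is achievable from samples $\beta_{z_i}+\sigma g_i$ of a spherical Gaussian mixture.*

**Exact recovery in the absence of noise.** Call an instance *$(\alpha,\Delta)$-separated* if $p_k\ge\alpha$ for all $k$ and $\|\beta_k-\beta_l\|\ge\Delta$ for all $k\ne l$. We take $\Delta\le2$ and $\delta\le1/2$.

**Theorem 2.** *Consider a $\rho$-smoothed instance under Assumption 2, with $\sigma=0$. For every $(\alpha,\Delta)$-separated instance outside a set of probability at most $\delta$, the full algorithm returns exactly $\{\beta_1,\dots,\beta_K\}$ with probability at least $1-\delta$. It uses*
$$N=s\cdot\mathrm{poly}(K,1/\alpha,1/\Delta,1/\rho,1/\delta)\tag{4}$$
*samples and $\mathrm{poly}(d,N)$ time. The polynomial in (4) is universal.*

Uniformly random weights satisfy $\min_kp_k\ge\delta/K^2$ with probability at least $1-\delta$. Hence any $\Delta$-separated matrices of rank at most $r$ are recovered from $nr\cdot\mathrm{poly}(K,1/\delta,1/\Delta)$ measurements, for all but a $\delta$ fraction of the weights.

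In comparison, [CMPC21] assumes incoherent components and needs order
$$K^3r^2\kappa^2\Gamma^2\max\{K^2\Gamma^4,r\kappa^2\}\,n\log N$$
samples. Here $\kappa$ is the largest condition number and $\Gamma$ is the ratio of the largest to the smallest norm. In their setting, $1/\Delta$ is $O(\Gamma)$. Their theorem has two advantages: its power of $K$ is smaller, and it has no exceptional set among the instances that it covers.

**Stability in the presence of noise.**

**Theorem 3.** *Consider a $\rho$-smoothed instance with $\sigma>0$. Each statement below holds for all instances outside a set of probability at most $\delta$, with success probability at least $1-\delta$ and in polynomial time.*

*(a) Suppose that Assumption 2 holds, the instance is $(\alpha,\Delta)$-separated, and $\sigma\le\Delta/\mathrm{poly}(K,1/\alpha,\log(1/\delta))$. For every $N$ at least as large as (4), the outputs satisfy, after relabeling,*
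$$\|\hat\beta_k-\beta_k\|\le\frac{C\sigma}{p_k}\left(\sqrt{\frac{s+K+\log(1/\delta)}{N}}+e^{-c\Delta^2/\sigma^2}\right),\qquad 1\le k\le K.$$

*(b) Under Assumption 1 alone, $w^2\,\mathrm{poly}(K,1/\sigma,1/\epsilon,1/\rho,1/\delta)$ samples suffice to construct a sampler within total variation distance $\epsilon$ of the law of $(a,y)$.*

**Optimality.** The next theorem uses no complexity assumption.

**Theorem 4.** *Let $C\log d\le w^2\le cd$ and $0<\delta\le1/4$. Consider any randomized algorithm that accesses $\mathcal C$ through at most $\exp(cw^2/\log d)$ projections, uses*
$$N\le c\min\left\{\frac{w^2}{\delta^2\log d},\ \frac d{\log^2d}\right\}$$
*samples, and outputs a subspace $W$ of dimension at most two. Then there are a set $\mathcal C$ and a noiseless mixture with components $\pm\theta$, satisfying Assumption 1, with the following property. For more than a $\delta$ fraction of the weights, the algorithm achieves $\mathcal L(W)\le1/100$ with probability less than $2/3$.*

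Running Algorithm 2 with $T=\mathbb R^d$ takes $O(d)$ samples when $K$ and $\epsilon$ are fixed. So for two components and fixed accuracy, the sample complexity of query-efficient algorithms is $\min\{w^2/\delta^2,d\}$ up to logarithms. In particular, the exceptional set in Theorem 1 cannot be removed.

**An explicit form for low-rank models.** For matrices, Stage 1 can be replaced by one singular value decomposition, and the design need not be Gaussian.

**Proposition 1.** *Consider a $\rho$-smoothed instance whose components $M_k$ are $n\times n$ matrices of rank at most $r$, with $\mathcal C$ as in the table and $Kr\le n$. Outside a set of instances of probability at most $\delta$, the following holds for every matrix $Y$ with*
$$\|Y-\mu\|\le\frac{\rho\delta\epsilon^3}{160K\sqrt r}.$$
*If $U,V$ hold the top $Kr$ left and right singular vectors of $Y$, then the space $T=\{UA^\top+BV^\top:A,B\in\mathbb R^{n\times Kr}\}$ satisfies $\mathcal L(T)\le\epsilon^2$.*

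Thus the spectral step of [CMPC21] works without incoherence if one keeps the tangent space $T$, which has dimension at most $2nKr$, instead of the smaller space $\{USV^\top\}$.

## 4 Prior work

**Structured mixtures.** The closest works are [CMPC21] and that of Arpino and Venkataramanan [AV23]. The latter treats two sparse components. It shows that hardness is confined to a narrow symmetric regime, and that thresholding $\sum_iy_ia_i$ finds the joint support when the coordinates of the mean do not cancel. Theorem 1 establishes this fragility of hardness for every $K$ and every convex structure. Mazumdar and Pal [MP22] study support recovery in sparse mixtures, and Yi and Caramanis [YC15] prove local convergence of regularized EM. We know of no earlier global guarantee at the Gaussian width scale for mixtures over general convex sets.

**Unstructured and smoothed mixtures.** Mixed linear regression has been solved by tensor methods under linear independence [YCS16], in subexponential time [CLS20], in quasi-polynomial time [DK20], and recently in polynomial time [CQW27]. All these methods use at least $d$ samples. Reduction to dimension $K$ by second moments is standard in this literature, and Fourier statistics of residuals appear in [CLS20]. Smoothed analyses of mixtures such as [GHK15] perturb all coordinates of the components, which would destroy sparsity and low rank. We perturb only $K$ scalars, in the bounded-density model of [BV06].

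**Convex estimation.** Projecting $N^{-1}\sum_iy_ia_i$ onto a constraint set is the estimator of [PVY17]. The trace of the Jacobian of a projection is its number of degrees of freedom [MW00]. Jacobians of learned denoisers have been observed to act as adaptive low-dimensional projections [MKSF20]. Our Stage 3 uses familiar arguments for robust $\ell_1$ regression [KP19] and proximal denoising [OH16].

**Other sources of ideas.** Proposition 1 is a quantitative relative of Flanders' lemma [Fla62]: a linear space of matrices lies in the tangent space at any element of maximal rank. Our integration along a line resembles spectral averaging [Weg81]. The lower bound hides a spike in a ball, as in oracle lower bounds for the diameter of a convex body [BGK+01]. It also uses the Gaussian decomposition of a high-temperature Ising model, as in [BB19].

## 5 Analysis

We state a guarantee for each stage and then combine them. The proofs of these guarantees are in Appendix B.

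**Stage 1.** The part of the mixture that the Jacobian misses is measured by
$$\Phi_u=\sum_kp_k(\beta_k-\mu)^\top\big(I-J_u(\mu)\big)(\beta_k-\mu)\ \ge0 .$$
The following bound is the only place where Theorems 1–3 use smoothing.

**Theorem 5.** *For a $\rho$-smoothed instance under Assumption 1 and every $u>0$, we have $\mathbb E\,\Phi_u\le6Kuw/\rho$.*

**Theorem 6.** *For every fixed instance under Assumption 1, Algorithm 1 uses $\mathrm{poly}(d,1/\tau)$ operations and projections onto $\mathcal C$. With probability at least $1/2$, its output satisfies $\mathcal L(T)\le8\Phi_{\sqrt2\tau}+30\tau w$.*

**Stage 2.**

**Theorem 7.** *(a) If $N_2\ge CK^2\epsilon^{-4}(\dim T+\log(2/\eta))$, then $\mathcal L(W)\le\mathcal L(T)+\epsilon^2/2$ with probability at least $1-\eta/2$.*

*(b) Let $\bar\sigma^2=\sigma^2+\sigma_0^2>0$. Given $W$, each pair passed to the solver is within total variation distance $\mathcal L(W)/\bar\sigma^2$ of model (1) on $W$, with components $P_W\beta_k$, weights $p_k$ and noise level $\bar\sigma$.*

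**Stage 3.**

**Theorem 8.** *Suppose that Assumption 2 holds and the instance is $(\alpha,\Delta)$-separated. Let $t_0=\alpha\Delta/8$, and suppose that $\|\tilde\beta-\beta_k\|^2+\sigma^2\le t_0^2/16$.*

*(a) If $N_3\ge Cs/(\alpha\eta)^2$, then $\|\check\beta-\beta_k\|\le16\sigma$ with probability at least $1-\eta$.*

*(b) If this event holds, $\sigma>0$, and $N_4\ge C\alpha^{-2}\log(2/\eta)$, then with probability at least $1-\eta$,*
$$\|\hat\beta-\beta_k\|\le\frac{C\sigma}{p_k}\left(\sqrt{\frac{s+K+\log(1/\eta)}{N_4}}+e^{-c\Delta^2/\sigma^2}\right).$$

**Putting the pieces together: proof of Theorem 1.** Set $\tau=\rho\delta\epsilon^2/(200Kw)$. By Theorem 5 and Markov's inequality,
$$\Phi_{\sqrt2\tau}\le6\sqrt2\,K\tau w/(\rho\delta)$$
outside a set of instances of probability at most $\delta$. Fix an instance satisfying this bound.

By Theorem 6, each run of Algorithm 1 has loss at most $100K\tau w/(\rho\delta)=\epsilon^2/2$ with probability at least $1/2$. Enlarging a subspace cannot increase its loss. So the sum $T$ satisfies $\mathcal L(T)\le\epsilon^2/2$ with probability at least $1-\eta/2$, and
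$$\dim T\le\frac{CKw^2}{\rho\delta\epsilon^2}\log\frac2\eta .$$
Now apply Theorem 7(a). The two terms of (3) count the samples used by Algorithm 1 and by $\hat H$. The changes for Gaussian mixtures are given in Appendices B.2 and B.3. ∎

**Proof of Theorems 2 and 3(a).** Let $\eta=\delta/(5K)$. Take $n_0$ and $H_0\ge1$ from Fact 1(b) in Appendix A, and set
$$t_0=\frac{\alpha\Delta}8,\qquad\sigma_0=\frac{t_0}{16H_0},\qquad\epsilon^2=\sigma_0^2\min\Big\{\alpha,\frac\eta{n_0}\Big\}.$$
The noise condition in Theorem 3(a) is $\sigma\le\sigma_0$.

Theorem 1 and Lemma 2 give $\mathcal L(W)\le\epsilon^2$, and hence $\|P_{W^\perp}\beta_k\|\le\sigma_0$ for all $k$. By Theorem 7(b), the solver's whole input is within total variation distance $n_0\epsilon^2/\sigma_0^2\le\eta$ of a valid input. Except with probability $2\eta$, every $\beta_k$ therefore has a center within distance
$$\sqrt2H_0\sigma_0+\sigma_0\le3t_0/16 .$$
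There are at most $K$ centers and this distance is below $\Delta/2$, so centers and components correspond one to one.

Each center satisfies the hypothesis of Theorem 8. Apply that theorem $K$ times, using a common batch of half the samples for step 2. The total failure probability is at most $(3+2K)\eta\le\delta$, and the sample size is of the form (4). ∎

**Proof of Theorem 3(b).** Let $\eta=\delta/3$ and $\sigma_0=0$. Let $n_0$ be the sample size in Fact 1(a) for accuracy $\epsilon/2$. Use Theorem 1 to obtain
$$\mathcal L(W)\le\sigma^2\min\{\epsilon^2/4,\ \eta/n_0\}.$$
By Theorem 7(b), except with probability $2\eta$, the solver learns the model on $W$ with components $P_W\beta_k$ to accuracy $\epsilon/2$. Append independent standard Gaussian coordinates in $W^\perp$ to its sampler.

Finally, replacing each $\beta_k$ by $P_W\beta_k$ changes the joint law in total variation by at most
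$$\sum_kp_k\,\mathbb E|\langle a,P_{W^\perp}\beta_k\rangle|/\sigma\le\sqrt{\mathcal L(W)}/\sigma\le\epsilon/2.\qquad∎$$

## 6 Discussion

For all but a small fraction of the weights, a convex structure is as useful for a mixture as for a single model, up to factors that do not depend on the dimension or the structure.

Several questions remain. We do not know the best powers of $K$ and $1/\epsilon$ in (3), and the polynomial in (4) inherits the large exponent of the solver. Unstructured noiseless recovery needs no separation [CQW27], so the dependence on $1/\Delta$ may be removable. Finally, Proposition 1 applies to any design that estimates the mean in spectral norm, but our results for general convex sets use Gaussian covariates.

## Appendix A: The solver for mixed linear regression

**Fact 1** (Cao, Qi and Wang [CQW27]). *Consider model (1) in dimension at most $K$, with at most $K$ arbitrary components and an unknown common noise level $\bar\sigma$. There are algorithms with the following guarantees, each holding with probability at least $1-\eta$.*

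*(a) (Their Theorem 1.1.) Using $n_0=\mathrm{poly}(K,1/\epsilon,\log(1/\eta))$ samples and operations, one obtains a sampler within total variation distance $\epsilon$ of the joint law.*

*(b) (Their Definition 4.1 and Theorem 4.2.) Using $n_0=\mathrm{poly}(K,1/\alpha,\log(1/\eta))$ samples and operations, one obtains at most $K$ centers such that every component of weight at least $\alpha$ is within $H_0\bar\sigma$ of a center. The factor $H_0$ is known and polynomial in the same parameters.*

*These polynomials do not depend on the components or on $\bar\sigma$.*

## Appendix B: Proofs for Section 5

### B.1 Proof of Theorem 5

**Lemma 1.** *Let $u>0$, $b\in\mathcal C$ and $v\in\mathcal C-\mathcal C$.*

*(a) For every $x$, the matrix $J_u(x)$ is symmetric, $0\preceq J_u(x)\preceq I$, and $\operatorname{tr}J_u(x)\le3w/u$.*

*(b) $\mathbb E\|\Pi(b+ug)-b\|^2\le3uw$ and $|\langle v,b-F_u(b)\rangle|\le3uw$.*

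*(c) If $\ell\ge0$ and $b+\ell v\in\mathcal C$, then*
$$\int_0^\ell v^\top\big(I-J_u(b+tv)\big)v\,dt\le6uw .$$

*Proof.* Width is additive under Minkowski sums and invariant under reflection, so $w(\mathcal B)\le3w$.

(a) The map $\Pi$ is 1-Lipschitz, and it is the gradient of the convex function $x\mapsto\max_{b'\in\mathcal B}\{\langle x,b'\rangle-\|b'\|^2/2\}$. Gaussian smoothing preserves both properties, which gives the first two claims. By (2),
$$\operatorname{tr}J_u(x)=u^{-1}\mathbb E\langle g,\Pi(x+ug)\rangle\le w(\mathcal B)/u .$$

(b) Put $\pi=\Pi(b+ug)$ and $e=b+ug-\pi$. Both $b+v$ and $b-v$ belong to $\mathcal B$, so optimality of the projection gives $\langle e,b\pm v-\pi\rangle\le0$. Hence
$$|\langle e,v\rangle|\le\langle e,\pi-b\rangle=u\langle g,\pi-b\rangle-\|\pi-b\|^2 .$$
Taking expectations,
$$\mathbb E|\langle e,v\rangle|+\mathbb E\|\pi-b\|^2\le u\,w(\mathcal B)\le3uw .$$
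Both claims follow, because $\mathbb Ee=b-F_u(b)$.

(c) The integrand is the derivative of $t\mapsto\langle v,b+tv-F_u(b+tv)\rangle$. Apply (b) at the two endpoints. ∎

*Form (W).* If $K=1$, then $\Phi_u=0$. Otherwise fix $k$ and condition on $(\xi_l)_{l\ne k}$. This fixes
$$b=\frac{\sum_{l\ne k}e^{\xi_l}\beta_l}{\sum_{l\ne k}e^{\xi_l}}\in\mathcal C,\qquad v=\beta_k-b .$$
With $t=p_k$, we have $\mu=b+tv$ and $\beta_k-\mu=(1-t)v$. Since $\log\frac t{1-t}$ is a translate of $\xi_k$, the density of $t$ is at most $1/(\rho t(1-t))$. So the conditional expectation of the $k$th term of $\Phi_u$ is at most
$$\int_0^1\frac{t(1-t)^2}{\rho\,t(1-t)}\,v^\top\big(I-J_u(b+tv)\big)v\,dt\le\frac{6uw}\rho .$$
Here we used Lemma 1(c) and the nonnegativity of the integrand. Now sum over $k$.

*Form (L).* Since $I-J_u(\mu)\succeq0$, removing the centering can only increase $\Phi_u$. Together with $t_k\le1$, this gives
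$$\Phi_u\le\sum_kp_k\,\bar\beta_k^\top\big(I-J_u(\mu)\big)\bar\beta_k .$$
Condition on $(t_l)_{l\ne k}$. Then $\mu=b+t\bar\beta_k$, where $b=\sum_{l\ne k}p_l\beta_l$ and $t=p_kt_k\in[0,p_k]$ has density at most $1/(\rho p_k)$. Because $0\in\mathcal C$, both endpoints of this segment lie in $\mathcal C$, and $\bar\beta_k\in\mathcal C-\mathcal C$. Lemma 1(c) again bounds the expectation of the $k$th term by $6uw/\rho$. ∎

### B.2 Proof of Theorem 6

**Step 1: the law of $x$.** Let $\varsigma_k^2=\|\beta_k\|^2+\sigma^2\le2$. Given $y_i$ and $z_i=k$,
$$a_i\sim\mathcal N\big(y_i\beta_k/\varsigma_k^2,\ I-\beta_k\beta_k^\top/\varsigma_k^2\big).$$
Samples with $\varsigma_k=0$ contribute zero to all the sums below.

Condition on all $(y_i,z_i)$. If $\nu\le\tau$, then $x\sim\mathcal N(\tilde\mu,\tau^2I-\Lambda)$, where
$$\tilde\mu=\frac1{N_1}\sum_i\frac{y_i^2}{\varsigma_{z_i}^2}\beta_{z_i},\qquad\Lambda=\frac1{N_1^2}\sum_i\frac{y_i^2}{\varsigma_{z_i}^2}\beta_{z_i}\beta_{z_i}^\top .$$
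We have $\operatorname{tr}\Lambda\le\nu^2$, $\mathbb E\nu^2\le2/N_1$ and $\mathbb E\|\tilde\mu-\mu\|^2\le3/N_1$.

Suppose that $\nu^2\le\tau^2/2$. Since $-\lambda-\log(1-\lambda)\le\lambda$ on $[0,1/2]$, the Kullback–Leibler divergence of this conditional law from $\mathcal N(\mu,\tau^2I)$ is at most $(\|\tilde\mu-\mu\|^2+\nu^2)/(2\tau^2)$. The inequalities of Markov, Pinsker and Jensen now give
$$\mathrm{TV}\big(\mathrm{law}(x),\mathcal N(\mu,\tau^2I)\big)\le\frac4{N_1\tau^2}+\sqrt{\frac5{4N_1\tau^2}}\le\frac16 .\tag{5}$$

For a Gaussian mixture, replace $N_1^{-1}\sum_iy_ia_i$ by the sample mean and take $\nu^2=\sigma^2/N_1$. Conditioning on the labels gives (5) in the same way, with $\Lambda=0$.

**Step 2: computing $\hat\mu$ and $\hat J$.** To evaluate $\Pi(x')$, run projected gradient descent on $\|x'-b_1-b_2+b_3\|^2$ over $\mathcal C^3$. After $j$ steps the optimality gap is $O(1/j)$. This gap bounds $\|b_1+b_2-b_3-\Pi(x')\|^2$.

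The matrix $\tau^{-1}\Pi(x+\tau g)g^\top$ has mean $J_\tau(x)$ and mean squared Frobenius norm at most $9d/\tau^2$. The symmetrized average of $O(d/\tau^4)$ copies is therefore within $\tau w/2$ of $J_\tau(x)$ with probability at least $11/12$. Computing each projection to accuracy $\tau^2w/(2\|g\|)$ adds an error of at most $\tau w/2$.

**Step 3: the loss.** Suppose that Step 2 succeeds. Let $T_0$ be the span of the selected eigenvectors. By the trace bound in Lemma 1(a) and Weyl's inequality, the remaining eigenvalues of $\hat J$ are at most $1/4+\tau w\le1/2$. All eigenvalues of $\hat J$ are at most $1+\tau w$. Thus
$$P_{T^\perp}\preceq P_{T_0^\perp}\preceq2\big((1+\tau w)I-\hat J\big)\preceq2\big(I-J_\tau(x)\big)+4\tau w\,I .$$

Put $\phi(x)=\sum_kp_k(\beta_k-\mu)^\top(I-J_\tau(x))(\beta_k-\mu)\ge0$. Since $\hat\mu\in T$ and $\sum_kp_k\|\beta_k-\mu\|^2\le1$,
$$\mathcal L(T)=\sum_kp_k\|P_{T^\perp}(\beta_k-\mu)\|^2+\|P_{T^\perp}\mu\|^2\le2\phi(x)+2\|\Pi(x)-\mu\|^2+6\tau w .$$

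If $x\sim\mathcal N(\mu,\tau^2I)$, then $\mathbb EJ_\tau(x)=J_{\sqrt2\tau}(\mu)$, so $\mathbb E\phi(x)=\Phi_{\sqrt2\tau}$. Also $\mathbb E\|\Pi(x)-\mu\|^2\le3\tau w$ by Lemma 1(b). By Markov's inequality, the right-hand side above is then at most $8\Phi_{\sqrt2\tau}+30\tau w$ with probability at least $3/4$.

Accounting for (5) and Step 2, the success probability is at least $3/4-1/6-1/12=1/2$. ∎

### B.3 Proof of Theorem 7

(a) Let $b_k=P_T\beta_k$. Gaussian integration by parts gives
$$H:=\mathbb E\hat H=\sum_kp_ke^{-\varsigma_k^2/2}\,b_kb_k^\top .$$
For a unit vector $v\in T$, the variable $\cos(y)(\langle a,v\rangle^2-1)$ has bounded subexponential norm. Put $\gamma=\epsilon^2/(4eK)$. Bernstein's inequality and a $1/4$-net of the unit sphere of $T$ [Ver18, Sections 2.8 and 4.4] give $\|\hat H-H\|\le\gamma$ with probability at least $1-\eta/2$.

Since $H$ has rank at most $K$, Weyl's inequality gives $v^\top Hv\le2\gamma$ for every unit $v\in T\cap W^\perp$. The compression of $H$ to this subspace has rank at most $K$, so its trace is at most $2K\gamma$. Using $\varsigma_k^2\le2$,
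$$\mathcal L(W)-\mathcal L(T)=\sum_kp_k\|P_{W^\perp}b_k\|^2\le2eK\gamma=\epsilon^2/2 .$$

For a Gaussian mixture, let $\hat H$ be the empirical second moment on $T$ minus $\sigma^2P_T$. Its mean is $\sum_kp_kb_kb_k^\top$, and the same proof applies.

(b) Given $z=k$, the modified response equals $\langle P_Wa,P_W\beta_k\rangle$ plus Gaussian noise that is independent of $P_Wa$. The variance of this noise is $\bar\sigma^2+\|P_{W^\perp}\beta_k\|^2$. Pinsker's inequality gives $\mathrm{TV}(\mathcal N(0,1+t),\mathcal N(0,1))\le t$ for $t\ge0$. Average this bound over $k$. ∎

### B.4 Proof of Theorem 8

(a) Write $N=N_3$. Let $\psi(h)=\sup_{v\in\partial\mathcal R(\beta_k)}\langle v,h\rangle$, so that $\mathcal R(\beta_k+h)-\mathcal R(\beta_k)\ge\psi(h)$. We need only consider $h$ with $\psi(h)<\infty$.

Set $\omega_i=1$ if $i\in\Omega$ and $z_i=k$, set $\omega_i=-1$ if $i\in\Omega$ and $z_i\ne k$, and set $\omega_i=0$ otherwise. By the triangle inequality, the objective at $\beta_k+h$ minus the objective at $\beta_k$ is at least
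$$D(h)-2\sum_{i:z_i=k}|\zeta_i|,\qquad\text{where }D(h)=\sum_i\omega_i|\langle a_i,h\rangle|+2\sqrt N\psi(h).\tag{6}$$

*The mean.* Let $\|h\|=1$. By Chebyshev's inequality, a sample from component $k$ is rejected with probability at most $1/16$. By Cauchy–Schwarz,
$$\mathbb E\big[\omega|\langle a,h\rangle|\,\big|\,z=k\big]\ge\sqrt{2/\pi}-1/4\ge1/2 .$$
For $z\ne k$, the residual $y-\langle a,\tilde\beta\rangle$ is Gaussian with standard deviation at least $\Delta/2$. So the sample is kept with probability at most $2t_0/\Delta=\alpha/4$. A kept residual is within one standard deviation of zero. By joint Gaussianity, the second moment of $\langle a,h\rangle$ given such a residual is at most one. Hence
$$\mathbb E\,\omega|\langle a,h\rangle|\ge p_k/2-\alpha/4\ge p_k/4 .$$

*The deviation.* Let
$$Z=\sup_{\|h\|\le1}\big\{N\,\mathbb E\,\omega|\langle a,h\rangle|-D(h)\big\}\ge0,$$
and let $\chi_i$ be independent uniform signs. We use the contraction principle with an offset [MZ03, Theorem 7]: for 1-Lipschitz maps $\varphi_i$ and any functions $f_i,f_0$,
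$$\mathbb E\sup_h\Big\{\sum_i\chi_i\varphi_i(f_i(h))+f_0(h)\Big\}\le\mathbb E\sup_h\Big\{\sum_i\chi_if_i(h)+f_0(h)\Big\}.$$
Symmetrize, and apply this conditionally on the data with $\varphi_i(t)=\omega_i|t|$. Since $\sum_i\chi_ia_i$ has the law of $\sqrt Ng$,
$$\mathbb EZ\le2\sqrt N\,\mathbb E\sup_{\|h\|\le1}\{\langle g,h\rangle-\psi(h)\}\le2\sqrt N\,\mathbb E\,\mathrm{dist}(g,\partial\mathcal R(\beta_k))\le2\sqrt{Ns}.$$

By Markov's inequality, $Z\le Np_k/8$ with probability at least $1-\eta/2$. Positive homogeneity then gives $D(h)\ge Np_k\|h\|/8$ for all $h$. By Chebyshev's inequality, $\sum_{i:z_i=k}|\zeta_i|\le Np_k\sigma$ with probability at least $1-\eta/2$.

On these events, (6) is at least $Np_k(\|h\|/8-2\sigma)$. So a minimizer exists, and every minimizer is within $16\sigma$ of $\beta_k$.

(b) Write $N=N_4$, condition on $\check\beta$, and put
$$q_l=p_l\exp\Big(-\frac{\sigma^2+\|\beta_l-\check\beta\|^2}{2\vartheta^2}\Big).$$
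The Gaussian characteristic function and integration by parts give $\mathbb E\hat q=\sum_lq_l$ and $\mathbb E\hat m=\sum_lq_l(\beta_l-\check\beta)$. Since $q_k\ge e^{-1/2}p_k$, Hoeffding's inequality gives $\hat q\ge p_k/2$ with probability at least $1-\eta/4$.

Let $e=\hat m-\hat q(\beta_k-\check\beta)$, so that $\check\beta+\hat m/\hat q=\beta_k+e/\hat q$. The hypothesis implies $\sigma\le\Delta/32$, and hence $\|\beta_l-\check\beta\|\ge\|\beta_l-\beta_k\|/2$ for $l\ne k$. Therefore
$$\|\mathbb Ee\|=\Big\|\sum_{l\ne k}q_l(\beta_l-\beta_k)\Big\|\le\sup_{t\ge\Delta}te^{-t^2/(8\vartheta^2)}\le C\sigma e^{-c\Delta^2/\sigma^2}.$$

Let $L=\mathrm{span}\{\beta_l-\check\beta\}_{l\le K}$. The residuals are independent of the vectors $P_{L^\perp}a_i$. After enlarging the probability space, we can thus write $P_{L^\perp}e=\hat\nu P_{L^\perp}g$ with $g\sim\mathcal N(0,I_d)$. Note that $\hat\nu\le\vartheta/\sqrt N$.

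The vector $P_Le$ is an average of independent vectors of subgaussian norm $O(\sigma)$ in dimension at most $K$. The function $\mathrm{dist}(\cdot,\partial\mathcal R(\beta_k))$ is 1-Lipschitz. So, except with probability $3\eta/4$,
$$\|e-\hat\nu g\|\le\|\mathbb Ee\|+C\sigma\sqrt{\frac{K+\log(1/\eta)}N},\qquad\mathrm{dist}(g,\partial\mathcal R(\beta_k))\le C\sqrt{s+\log(1/\eta)} .$$

The proximal map of $(\hat\nu/\hat q)\mathcal R$ is 1-Lipschitz. It sends $\beta_k+(\hat\nu/\hat q)v$ to $\beta_k$ for every $v\in\partial\mathcal R(\beta_k)$. Hence
$$\|\hat\beta-\beta_k\|\le\hat q^{-1}\big(\|e-\hat\nu g\|+\hat\nu\,\mathrm{dist}(g,\partial\mathcal R(\beta_k))\big),$$
and the claim follows. ∎

### B.5 From a regularizer to a convex set

**Lemma 2.** *Under Assumption 2, let $R_0=\min_{\|b\|\le1}\mathcal R(b)$. The set $\mathcal C=\{b:\|b\|\le1,\ \mathcal R(b)\le R_0+2\sqrt s\}$ contains every $\beta_k$ and has width at most $4\sqrt s$.*

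*Proof.* Apply the subgradient inequality with the subgradient nearest to $g$. For $\|b\|\le1$, this gives
$$\langle g,b-\beta_k\rangle\le2\,\mathrm{dist}(g,\partial\mathcal R(\beta_k))+\mathcal R(b)-\mathcal R(\beta_k).$$
Taking expectations at a minimizer $b$ gives $\mathcal R(\beta_k)\le R_0+2\sqrt s$. Taking the supremum over $b\in\mathcal C$ before the expectation, and using $\mathcal R(\beta_k)\ge R_0$, gives the width bound. ∎

## Appendix C: Proof of Theorem 4

**Lemma 3.** *Let $0\preceq Q\preceq I/2$ and $Z(h)=\sum_{\chi\in\{\pm1\}^N}\exp(\frac12\chi^\top Q\chi+h^\top\chi)$. Then $Z(0)\le Z(h)\le Z(0)e^{\|h\|^2}$.*

*Proof.* The lower bound holds because $Z$ is even and convex.

The function $f(u)=\prod_ie^{-u_i^2/2}\cosh u_i$ is log-concave. Write $e^{\chi^\top Q\chi/2}$ as a Gaussian integral and sum over $\chi$. This shows that $Z(h)e^{-\|h\|^2}$ is a constant multiple of
$$\int f(h+Q^{1/2}u)\exp\Big(\tfrac12\|h+Q^{1/2}u\|^2-\|h\|^2-\tfrac12\|u\|^2\Big)\,du .$$
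The quadratic form in the exponent is nonpositive, hence concave in $(h,u)$. By Prékopa's theorem, marginals of log-concave functions are log-concave. So $Z(h)e^{-\|h\|^2}$ is log-concave and even, and its maximum is at $h=0$. ∎

**Step 1: the construction.** Choose $c$ small and then $C$ large, which forces $d$ to be large. Draw $\phi\sim\mathcal N(0,I_d)$. With $B$ the unit ball, put
$$\theta=\frac\phi{2\sqrt d},\qquad\varrho=\frac w{2\sqrt d},\qquad\mathcal C_\theta=\mathrm{conv}\big(\{\pm\theta\}\cup\varrho B\big).$$
The event $\mathcal G=\{1/4\le\|\theta\|\le1\}$ has probability at least $4/5$. On $\mathcal G$, we have $\mathcal C_\theta\subseteq B$ and $w(\mathcal C_\theta)\le1+w/2\le w$.

Call $x$ *uninformative* if $|\langle x,\phi\rangle|\le w\|x\|$. For such $x\ne0$, the point $\varrho x/\|x\|$ maximizes $\langle x,\cdot\rangle$ over $\mathcal C_\theta$. It follows that $x$ has the same projection onto $\mathcal C_\theta$ as onto $\varrho B$.

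**Step 2: the posterior.** Fix weights with $|p_1-p_2|\le2\delta$. Let $b=\operatorname{artanh}(p_1-p_2)$, so that $|b|\le3\delta$. Let $A$ be the $N\times d$ design matrix, and put $G=AA^\top/d$ and $D=\mathrm{diag}(2y_i)$.

Standard Gaussian singular value and tail bounds show that, with probability at least $0.9$,
$$\|G-I\|\le\frac1{100\log d},\qquad\|D\|^2\le8\log d .\tag{7}$$
Condition on data $(A,y)$ satisfying (7).

The hidden signs $\chi\in\{\pm1\}^N$ satisfy $D\chi=A\phi/\sqrt d$. Given $A$, this vector has prior law $\mathcal N(0,G)$. So the posterior of $\chi$ is proportional to
$$\exp\big(-\tfrac12\chi^\top DG^{-1}D\chi+b\mathbf 1^\top\chi\big)\ \propto\ \exp\big(\tfrac12\chi^\top Q\chi+b\mathbf 1^\top\chi\big),$$
where $Q=D(I-G^{-1})D+I/4$. We used that diagonal quadratic forms are constant on the cube. By (7), $0\preceq Q\preceq I/2$.

Let $x$ be a unit vector determined by the data and the algorithm's coins. Given $\chi$ as well, $\langle x,\phi\rangle$ is Gaussian with variance at most one and mean $\langle v,\chi\rangle$, where
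$$v=DG^{-1}Ax/\sqrt d,\qquad\|v\|^2\le\|D\|^2\|G^{-1}\|\le16\log d .$$
By Lemma 3,
$$\mathbb E\big[e^{\lambda\langle x,\phi\rangle}\mid A,y,x\big]\le e^{\lambda^2/2}\,\frac{Z(b\mathbf 1+\lambda v)}{Z(b\mathbf 1)}\le\exp\big(2Nb^2+33\lambda^2\log d\big).$$
The Chernoff bound and the assumption on $N$ now give
$$\mathbb P\big(|\langle x,\phi\rangle|>w\mid A,y,x\big)\le2\exp\Big(2Nb^2-\frac{w^2}{132\log d}\Big)\le2\exp\Big(-\frac{w^2}{200\log d}\Big).\tag{8}$$

**Step 3: simulating the oracle.** Run the algorithm with the projection onto $\varrho B$ in place of its oracle. Its queries, and an orthonormal basis of its output, depend only on the data and its coins. By (7), (8) and a union bound, all these vectors are uninformative with probability at least $4/5$.

If this happens and $\mathcal G$ holds, the simulated run equals the true run, and
$$\mathcal L(W)\ge\|\theta\|^2-2\varrho^2>1/100 .$$
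So the success probability conditional on $\mathcal G$ is at most $1/4$.

Average over $p_1\in[\frac12-\delta,\frac12+\delta]$. For some $\theta$ satisfying $\mathcal G$, the average success probability over this interval is at most $1/4$. By Markov's inequality, the success probability is below $2/3$ on at least $5/8$ of the interval. That set has measure at least $5\delta/4$. ∎

## Appendix D: Proof of Proposition 1

**Step 1: a line integral.** Let $S(X)$ soft-threshold the singular values of $X$ at level $\lambda$. Along a line $X_t=X_0+tD$, write $S_t=S(X_t)$. Let $P_t$ and $Q_t$ project onto the orthogonal complements of the column and row spaces of $S_t$. We claim that
$$\int_{\mathbb R}\|P_tDQ_t\|_{\rm F}^2\,dt\le2\lambda\|D\|_* .\tag{9}$$

The curve $S_t$ is Lipschitz, and a subset of $\mathbb R$ has only countably many isolated points. So for almost every $t$, the derivative $\dot S_t$ exists and $t$ is a limit of other points where $S$ has the same rank. At such $t$, the derivative is tangent to the manifold of matrices of that rank, which means $P_t\dot S_tQ_t=0$.

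The map $S$ is a proximal map, hence firmly nonexpansive. This gives $\|\dot S_t\|_{\rm F}^2\le\langle D,\dot S_t\rangle$. Therefore
$$\|P_tDQ_t\|_{\rm F}^2\le\|D-\dot S_t\|_{\rm F}^2\le\langle D,D-\dot S_t\rangle=\frac d{dt}\langle D,X_t-S_t\rangle .$$
Since $\|X_t-S_t\|\le\lambda$, integration proves (9).

**Step 2: averaging.** Let $P,Q$ be these projectors at $X=\mu$. Repeat the conditioning argument of Appendix B.1 for the quadratic form $D\mapsto\|PDQ\|_{\rm F}^2$, with (9) in place of Lemma 1(c). The directions used there have nuclear norm at most $2\sqrt r$, so
$$\mathbb E\sum_kp_k\|P(M_k-\mu)Q\|_{\rm F}^2\le4K\lambda\sqrt r/\rho .$$
Also $\|P\mu Q\|_{\rm F}^2\le\lambda\|\mu\|_*\le\lambda\sqrt r$. Take $\lambda=\rho\delta\epsilon^2/(20K\sqrt r)$. By Markov's inequality, outside a set of probability at most $\delta$,
$$\sum_kp_k\|PM_kQ\|_{\rm F}^2\le5K\lambda\sqrt r/(\rho\delta)=\epsilon^2/4 .$$

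**Step 3: perturbation.** Put $\gamma=\|Y-\mu\|\le\epsilon\lambda/8$, $\hat P=I-UU^\top$ and $\hat Q=I-VV^\top$. Since $\mu$ has rank at most $Kr$,
$$\|\hat P\mu\|\le\|\hat PY\|+\gamma\le2\gamma .$$
The range of $I-P$ is spanned by the left singular vectors of $\mu$ with singular values above $\lambda$. Hence $\|\hat P(I-P)\|\le2\gamma/\lambda$, and likewise $\|(I-Q)\hat Q\|\le2\gamma/\lambda$.

From the decomposition $M_k=PM_kQ+(I-P)M_k+PM_k(I-Q)$, we obtain
$$\|P_{T^\perp}M_k\|_{\rm F}=\|\hat PM_k\hat Q\|_{\rm F}\le\|PM_kQ\|_{\rm F}+\epsilon/2 .$$
Minkowski's inequality gives $\mathcal L(T)\le\epsilon^2$. ∎
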